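\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The price of stabilizing stochastic approximation without step size adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent \textbf{Abstract:} We determine how fast stochastic
approximation with a superlinear drift can converge when its step
sizes are fixed in advance. Suppose the drift grows and points inward
at polynomial order $p>1$, and has a globally asymptotically stable
zero with a Hurwitz Jacobian. Then some step size sequences give
almost sure convergence for all initial points and all martingale
noises of bounded variance. The best error rate they can sustain at
all times is $(\log n)^{-1/2}$, and it is $(\log\log n)^{-1/2}$ if
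they are nonincreasing. In dimension one we find the exact constants.
For inward drifts on a scale of growth from $\|x\|\log\|x\|$ to
exponential, we find the optimal worst case rate up to a constant. It
is $n^{-1/2}$ only at the bottom of that scale.

\section{Introduction}

The recursion of Robbins and Monro \cite{robbins} locates a zero of a
function $h$ from noisy evaluations, with step sizes that are fixed
before the first observation is made. Its modern theory
\cite{benaim}, \cite{borkar}, \cite{kushner} compares the iterates
with an ordinary differential equation (o.d.e.) and identifies their
limit once they are known to be stable, that is, a.s.\ bounded. From
\cite{blum} to \cite{borkarmeyn} and \cite{vidyasagar}, stability
theorems have typically required $h$ to grow at most linearly. The
reason is overshoot. With steps $1/n$ and $h(x)=-x-x^3$, an iterate
that is far from the origin is thrown farther still, and the
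recursion explodes. See \cite{chen} for this phenomenon and
\cite{hjk} for its counterpart in numerical analysis.\\

The known remedies let the algorithm react to what it sees. It may be
restarted on leaving a growing region \cite{chen}, \cite{amp}, solved
implicitly \cite{toulis}, or have its steps rescaled
\cite{andradottir}, \cite{zhang}. Our starting point is the theorem of
Kamal \cite{kamal}: given a Lyapunov function with bounded Hessian,
dividing the step size by a suitable function of the current iterate
gives stability for any growth of $h$. Only finitely many steps are
changed, so the usual rate $n^{-1/2}$ survives. This leaves open
whether the adaptation is needed, and what it buys. The lower bounds
we know of concern particular rules, such as constant steps
\cite{zhang}, polynomially decaying steps \cite{yang}, or variants of
AdaGrad \cite{crawshaw}. They do not exclude a well designed
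predetermined sequence.\\

We optimize over all predetermined sequences that tend to zero and
have infinite sum. It is convenient to call an error of order
$F(n)^{-1/2}$ an effective sample size of $F(n)$. Take any locally
Lipschitz drift on $\mathbb R^d$ that grows and points inward at order
$p>1$, and has a globally asymptotically stable zero with a Hurwitz
Jacobian. Require a.s.\ convergence for all initial points and all
martingale noises of bounded variance. Then the best effective sample
size is
\[
\frac{\log n}{\log p}\ \text{ over all sequences},\qquad
\frac{\log\log n}{\log p}\ \text{ over nonincreasing ones}
\]
(Theorem~\ref{poly}). The lower bounds hold along a subsequence of
times, and averaging the iterates does not evade them. Their order is
attained in every dimension and their constants in dimension one. So
adaptation is not needed for stability, but it is worth an exponential
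in sample size. The optimal sequences contain long increasing
stretches, like the warm-up used in machine learning \cite{goyal},
\cite{liu}, and giving these up costs a second exponential.\\

For other growth rates we obtain worst case results. For inward drifts
with noise of bounded variance, one formula gives the optimal order on
a scale from $\|x\|\log\|x\|$ to exponential growth
(Theorem~\ref{scale}). Under the assumptions of \cite{kamal}, with a
growth bound that is at least a superlinear power, we find the optimal
order as well (Theorem~\ref{general}). In that setting a random
sequence, drawn without looking at the data, recovers the rate
$n^{-1/2}$ in probability, though not almost surely
(Theorem~\ref{random}). All these results are asymptotic. The
sequences we construct serve to locate the optimum and are not
proposed for practical use.

\section{Preliminaries}

The letter $c$ stands for positive constants whose values may change,
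and $Z$ for a standard normal variable. A \emph{schedule} is a
deterministic sequence $a(n)>0$ with $a(n)\to0$ and
$\sum_n a(n)=\infty$. We study the iterates
\begin{equation}\label{SA}
x_{n+1}=x_n+a(n)[h(x_n)+M_{n+1}],\qquad n\geq1,
\end{equation}
in $\mathbb R^d$, whose limiting o.d.e.\ is $\dot x=h(x)$.

Growth is described by a nondecreasing, locally Lipschitz function
$\psi:[0,\infty)\to[1,\infty)$. Put
\[
L(u):=(1+u)e^{\psi(u)},\qquad \ell(r):=L(\log r)\quad(r\geq1).
\]
The drift will have size $r\ell(r)$ at distance $r$, so $\psi$
measures its excess over $r\log r$. We use the following assumptions,
in which $K\geq2$ is a constant.

\begin{itemize}
\item[\textbf{(A1)}] The drift $h$ is locally Lipschitz.
\item[\textbf{(A2)}] The iterates and the noise are adapted to a
filtration $(\mathcal F_n)$, with
$\mathbb E[M_{n+1}|\mathcal F_n]=0$ and
$\mathbb E[\|M_{n+1}\|^2|\mathcal F_n]\leq f(x_n)$ for a locally
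bounded measurable $f$.
\item[\textbf{(A3)}] There is a $C^2$ function $W\geq0$, tending to
infinity at infinity, with $\|\nabla^2W\|\leq K$ everywhere and
$h\cdot\nabla W<0$ outside a bounded set. We write
$\rho:=\sqrt{1+W}$.
\item[\textbf{(A4)}] Growth bound: $\|h\|\leq K\rho\ell(\rho)$, and
$f/(\rho\ell(\rho))^2$ is bounded.
\item[\textbf{(A5)}] Inward drift and bounded variance:
$h\cdot\nabla W\leq-K^{-1}\rho^2\ell(\rho)$ outside a bounded set, and
$f$ is bounded.
\end{itemize}

The first three are the assumptions of \cite{kamal} on drift, noise
and Lyapunov function. They imply \textbf{(A4)} for a large enough
$\psi$. Since $W\geq0$, we have $\|\nabla W\|^2\leq2KW$, so $\rho$ is
$K$-Lipschitz. We use the following standard fact (\cite{benaim};
\cite{borkar}, Chapter 2): under \textbf{(A1)}, \textbf{(A2)} and a
square summable schedule, stable iterates converge a.s.\ to a compact
internally chain transitive set of the o.d.e. In particular they
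converge to a globally asymptotically stable equilibrium if there is
one.

The rates are expressed through the iterates $T^k$ of the map
$T(u):=u+\psi(u)$. Define
\[
\nu(t):=\min\{k\geq0:T^k(0)\geq t\}.
\]
Monotonicity of $\psi$ gives
\begin{equation}\label{Tfacts}
T^k(u)\geq u+k\psi(u),\quad T^k(u)\geq u+T^k(0),\quad
T^k(0)\leq k\psi(T^k(0)).
\end{equation}
Thus $\nu$ is subadditive and $\nu(n)\leq n$. Also $\nu(n)\asymp n$ if
$\psi$ is bounded, and $\nu(n)=o(n)$ otherwise. The interval
$[T^k(0),T^{k+1}(0))$ contains at most $2\psi(T^k(0))$ integers, so
\begin{equation}\label{harmonic}
\sum_{1\leq n<N}\frac1{\psi(n)}\leq2\nu(N).
\end{equation}
Here are some cases, with $\log^*$ the iterated logarithm.
\[
\begin{array}{l|l|l}
\psi(u)&\text{order of }r\ell(r)&\text{order of }\nu(n)\\ \hline
1&r\log r&n\\
1+b\log(1+u),\ b>0&r(\log r)^{1+b}&n/\log n\\
1+u^b,\ 0<b<1&r\log r\,e^{(\log r)^b}&n^{1-b}\\
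\psi_p(u):=1+(p-1)u-\log(1+(p-1)u)&r^p,\ p>1&\log n\\
e^u-\log(1+u)&re^r&\log^*n
\end{array}
\]

Fix a gain $\alpha>0$. A zero $x^*$ of $h$ is \emph{regular} if $h$ is
$C^1$ near $x^*$ and all eigenvalues of $Dh(x^*)$ have real part less
than $-1/(2\alpha)$. This is the usual condition for the steps
$\alpha/n$ to give the rate $n^{-1/2}$. We say that the
\emph{effective sample size is at least} $F(n)$ if, for every regular
zero $x^*$, the sequence
\[
\sqrt{F(n)}\,(x_n-x^*)\,\mathbb I\{x_k\to x^*\}
\]
is tight.

An \emph{average} is a sequence $\bar x_N=\sum_{n\leq N}\pi_{N,n}x_n$
whose weights are deterministic, nonnegative, sum to one, and tend to
zero for each fixed $n$. The last iterate and the arithmetic mean are
examples. When $x_n\to x^*$ a.s., we say that the \emph{effective
sample size is at most} $F(n)$ if there are an infinite set
$\mathcal N$ and a constant $c$ such that every average satisfies
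\begin{equation}\label{atmost}
\limsup_{N\in\mathcal N}\mathbb P\left[\sqrt{F(N)}\,\|\bar x_N-x^*\|
\leq t\right]\leq ct\quad\text{for all }t>0.
\end{equation}

\begin{remark}\label{asremark}
Property~(\ref{atmost}) rules out tightness under any normalization of
larger order. By Fatou's lemma it also gives
$\limsup_n\sqrt{F(n)}\,\|\bar x_n-x^*\|>0$ a.s.
\end{remark}

\section{A construction of stabilizing schedules}

An explosion cannot be arbitrarily fast. A schedule can therefore
catch it, without observing it, by dropping to very small steps at
times chosen in advance. We first bound the speed of the explosion.

Call a deterministic sequence $B(N)\to\infty$ a \emph{ceiling} if, for
every schedule with $a(n)\leq\alpha/n$, almost surely
$\log\rho(x_N)\leq B(N)$ for all large $N$.

\begin{lemma}\label{ceiling}
Assume \textbf{(A1)}--\textbf{(A4)}.
\begin{enumerate}
\item If $f$ is bounded, then $T^{cN}(0)$ is a ceiling for an integer
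$c$ depending only on $K$ and $\alpha$.
\item If $\psi(u)\geq c_0u$ for some $c_0>0$, then $T^{cN}(0)$ is a
ceiling for an integer $c$ depending only on $c_0$.
\item If $\psi=\psi_p$, then $Np^N$ is a ceiling.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u_n=\log\rho(x_n)$ and $k_n=\nu(u_n)$. In the first case
$a(n)M_{n+1}\to0$ a.s., so eventually
\[
\rho(x_{n+1})\leq\rho(x_n)\left(2+K^2\alpha L(u_n)/n\right).
\]
Let $b=T^{k_n}(0)\geq u_n$. By~(\ref{Tfacts}),
$L(b)\leq(1+k_n)e^{2\psi(b)}$, whence
\[
u_{n+1}\leq b+2\psi(b)+\log(2+K^2\alpha)+\log(1+k_n/n).
\]
Use~(\ref{Tfacts}) again, with $\psi\geq1$ and
$\log(1+y)\leq1+y/2$, to get
\[
k_{n+1}\leq\left(1+\frac1{2n}\right)k_n+c_1,\qquad
c_1=4+\log(2+K^2\alpha).
\]
Thus $y_n=k_n-2c_1n$ satisfies $y_{n+1}\leq(1+1/(2n))y_n$. It follows
that $k_n\leq2c_1n+O(\sqrt n)$, and $c=\lceil3c_1\rceil$ works.

For the other two cases, Chebyshev's inequality and the
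Borel--Cantelli lemma show that eventually
$Ka(n)\|h(x_n)+M_{n+1}\|\leq\rho(x_n)L(u_n)$. Then
\[
u_{n+1}\leq u_n+\log2+\log L(u_n).
\]
In the second case the right side is at most
$u_n+(2+1/c_0)\psi(u_n)$, so $k_{n+1}\leq k_n+\lceil2+1/c_0\rceil$. In
the third it is at most $pu_n+c$, so $u_n=O(p^n)$.
\end{proof}

A \emph{block at} $N$ is a finite, possibly empty, list of steps
$0<a(n)\leq\alpha/n$ for $N\leq n<N'$. Given a ceiling $B$, we use two
kinds of block. The \emph{flat block} at $N$ is
\begin{equation}\label{flat}
N':=\left\lceil NL(2B(N))^2\right\rceil,\qquad
a(n):=\alpha/N'\quad(N\leq n<N').
\end{equation}
Its analysis uses the same Taylor estimate as \cite{kamal}.

\begin{lemma}\label{flatlemma}
Assume \textbf{(A1)}--\textbf{(A4)}. If a schedule satisfies
$a(n)\leq\alpha/n$ and contains infinitely many flat blocks, then the
iterates are stable.
\end{lemma}

\begin{proof}
Choose $w>0$ with $h\cdot\nabla W<0$ on $\{W\geq w\}$. Let $\chi$ be a
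smooth nondecreasing function with $\chi(t)\leq t$, vanishing on
$[0,w]$ and equal to $t$ for $t\geq w+1$. Then $V=\chi(W)$ has bounded
Hessian and $h\cdot\nabla V\leq0$, so
\[
\mathbb E[V(x_{n+1})|\mathcal F_n]\leq
V(x_n)+ca(n)^2\rho(x_n)^2\ell(\rho(x_n))^2 .
\]
Let a flat block begin at a large $N$, and write $B=B(N)$. Then
$\sum_{n\geq N}a(n)^2\leq3\alpha^2/N'$. Stopping at the first time
$\tau\geq N$ with $\log\rho(x_\tau)>2B$ gives
\[
(e^{4B}-1)\,\mathbb P[\tau<\infty,\ \log\rho(x_N)\leq B]
\leq e^{2B}+ce^{4B}L(2B)^2/N'.
\]
The probability that the iterates are unbounded is therefore at most
$\mathbb P[\log\rho(x_N)>B]+c(e^{-2B}+1/N)$. This tends to zero along
the starting times of the blocks.
\end{proof}

A flat block waits until the steps $\alpha/n$ have become harmless.
Under \textbf{(A5)} it is much quicker to drive the iterate back with
increasing steps. Put
\[
\epsilon:=\frac1{32K^7},\qquad\eta:=\frac{\epsilon}{64K^2},\qquad
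\Phi(v):=v+\log L(v).
\]
For $N$ with $\epsilon N/\alpha\geq eL(0)$, define levels $v_n$ by
\[
\Phi(v_n)=\Phi(B(N)+1)-\eta(n-N),\qquad N\leq n\leq N',
\]
where $N'$ is the first $n\geq N$ with
$\epsilon/L(v_n)\geq\alpha/n$. The \emph{rising block} at $N$ is
$a(n):=\epsilon/L(v_n)$ for $N\leq n<N'$.

For $n<N'$ we have $L(v_n)>\epsilon N/\alpha\geq eL(0)$, so the next
level exists. From one level to the next, both $v$ and $\log L(v)$
fall by at most $\eta$. It follows that $v_{N'}\to\infty$ as
$N\to\infty$. Since $0\leq\Phi(v)\leq2T(v)$, we also have
\begin{equation}\label{length}
N'\leq N+2T(B(N)+1)/\eta.
\end{equation}

\begin{lemma}\label{risinglemma}
Assume \textbf{(A1)}--\textbf{(A5)} and $\ell(r+1)\leq K\ell(r)$ for
all $r\geq1$. If a schedule satisfies $a(n)\leq\alpha/n$ and contains
infinitely many rising blocks, then the iterates are stable.
\end{lemma}

\begin{proof}
We remove the noise by a standard change of variables. The tails
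$\zeta_n=\sum_{i\geq n}a(i)M_{i+1}$ exist and tend to zero a.s. The
points $z_n=x_n+\zeta_n$ satisfy $z_{n+1}=z_n+a(n)h(x_n)$. Fix a
sample path, put $r_n=\rho(z_n)$, and consider only $n$ so large that
$\|\zeta_n\|\leq1/K$. Then $|r_n-\rho(x_n)|\leq1$. Hence $r_n$ and
$\rho(x_n)$ agree within a factor $2$, and their images under $\ell$
within a factor $K$. By \textbf{(A3)}--\textbf{(A5)} there is a
constant $R$ such that
\[
\|h(x_n)\|\leq2K^2r_n\ell(r_n),\qquad
h(x_n)\cdot\nabla W(z_n)\leq-\frac{r_n^2\ell(r_n)}{8K^2}
\ \text{ if }r_n\geq R.
\]
Suppose $\tau:=a(n)\ell(r_n)\leq\epsilon$. If $r_n\geq R$, Taylor's
formula gives
\[
r_{n+1}^2\leq r_n^2\left(1-\frac{\tau}{8K^2}+2K^5\tau^2\right)
\leq r_n^2\left(1-\frac{\tau}{16K^2}\right).
\]
If $r_n<R$, then $r_{n+1}\leq r_n(1+2K^3\tau)\leq2R$. With
$s_n=\log r_n$, we have shown that
\begin{equation}\label{descent}
a(n)L(s_n)\leq\epsilon\quad\Longrightarrow\quad
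s_{n+1}\leq\log(2R)\vee\left(s_n-\frac{a(n)L(s_n)}{32K^2}\right).
\end{equation}

Take a rising block so late that $s_N\leq B(N)+1=v_N$ and
$v_{N'}\geq\log(2R)$. We claim that $s_n\leq v_n$ for
$N\leq n\leq N'$. Assume this for some $n<N'$. If $s_n\leq v_{n+1}$,
then~(\ref{descent}) gives $s_{n+1}\leq v_{n+1}$. Otherwise
$a(n)L(s_n)\in[\epsilon/2,\epsilon]$, and~(\ref{descent}) gives
$s_{n+1}\leq\log(2R)\vee(v_n-\eta)\leq v_{n+1}$. This proves the
claim.

For all $n\geq N'$ we have
$a(n)\leq\alpha/N'\leq\epsilon/L(v_{N'})$. Induction
with~(\ref{descent}) gives $s_n\leq v_{N'}$ for all these $n$.
\end{proof}

We now splice blocks of either kind into the sequence $\alpha/n$. The
\emph{spliced schedule} uses the blocks at times $N_1<N_2<\cdots$ and
the steps $\alpha/n$ elsewhere. We choose these times together with an
auxiliary sequence $m_n$. Write $\theta_n=a(n)/\alpha$. Take $N_1$
large, put $m_n=n$ for $n\leq N_1$, and for $N_j\leq n<N_{j+1}$ put
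\[
m_{n+1}:=(n+1)\wedge m_n\left(1+(1+1/j)\theta_n\right).
\]
After the block ends we have $\theta_n=1/n$, and $m_n/n$ increases to
$1$ in finitely many steps. Choose $N_{j+1}>N_j'$ with
$m_{N_{j+1}}=N_{j+1}$. Then $\theta_nm_n\leq1$, and
$m_n\geq N_j(1\vee n/N_j')$ for $N_j\leq n<N_{j+1}$.

Suppose $F$ is nondecreasing and $F(n)\leq C(n/k)F(k)$ for all large
$k$ and all $n\geq k$. For large $j$ we get
\begin{equation}\label{compare}
m_n\geq\frac{N_j}{CF(N_j')}\,F(n),\qquad N_j\leq n<N_{j+1}.
\end{equation}
By subadditivity this applies with $C=2$ to $\nu(n)$ and
$\nu(\log n)$. It applies with $C=1$ to $\log_pn$ and $\log_p\log n$.

\begin{lemma}\label{local}
Assume \textbf{(A1)} and \textbf{(A2)}. For a spliced schedule the
effective sample size is at least $m_n$. Suppose in addition that
$x_n$ converges a.s.\ to a regular zero $x^*$ with
$Dh(x^*)=-I/\alpha$, and that the noise is i.i.d.\ $N(0,\sigma^2I)$.
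Then, for every unit vector $e$ and every $t>0$,
\[
\liminf_n\mathbb P\left[|e\cdot(x_n-x^*)|\leq
t\alpha\sigma/\sqrt{m_n}\right]\geq\mathbb P[|Z|\leq t].
\]
\end{lemma}

\begin{proof}
We use the elementary fact that if
$y_{n+1}\leq(1-\kappa\theta_n)y_n+b\theta_n$ eventually, with
$\kappa>0$, then $\limsup y_n\leq b/\kappa$.

Take $x^*=0$. Regularity gives an inner product, with norm
$|\cdot|_*$, and a $\kappa>0$ such that
$2\alpha\langle h(x),x\rangle_*\leq-(1+3\kappa)|x|_*^2$ on a small
ball about $0$. Let $E_n$ be the event that $x_{n_0},\dots,x_n$ all
lie in the ball, and put $q_n=\mathbb E[|x_n|_*^2;E_n]$. For large
$n$,
\[
q_{n+1}\leq(1-(1+2\kappa)\theta_n)q_n+c\theta_n^2,\qquad
m_{n+1}\leq(1+(1+\kappa)\theta_n)m_n .
\]
Multiplying gives
$m_{n+1}q_{n+1}\leq(1-\kappa\theta_n)m_nq_n+c\theta_n$. So
$\limsup m_nq_n\leq c$, with a constant that is valid for every $n_0$
and every smaller ball. The probability of
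$\{x_k\to0\}\setminus\bigcap_nE_n$ tends to zero as $n_0\to\infty$.
Tightness follows.

For the second claim, fix $\delta>0$ and shrink the ball so that
$\|\alpha h(x)+x\|\leq\delta\|x\|$ on it. Let $z_{n_0}=0$ and
$z_{n+1}=(1-\theta_n)z_n+a(n)M_{n+1}$. Then $e\cdot z_n$ is centered
normal, and its variance obeys
$\omega_{n+1}=(1-\theta_n)^2\omega_n+\alpha^2\sigma^2\theta_n^2$.
Multiplying by $m_{n+1}\leq(1+(1+o(1))\theta_n)m_n$ gives
$\limsup m_n\omega_n\leq\alpha^2\sigma^2$. Next,
$d_n=\mathbb E[\|x_n-z_n\|;E_n]$ obeys
$d_{n+1}\leq(1-\theta_n)d_n+c\delta\theta_n\sqrt{q_n}$. Thus, for
large $n$,
\[
\sqrt{m_{n+1}}\,d_{n+1}\leq(1-\theta_n/3)\sqrt{m_n}\,d_n
+c\delta\theta_n,
\]
and $\limsup\sqrt{m_n}\,d_n\leq c\delta$. Apply Markov's inequality,
let $n_0\to\infty$, and then let $\delta\to0$.
\end{proof}

\section{Necessary conditions for stability}

In this section we show that a stabilizing schedule can have only a
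few steps of appreciable size. The first lemma turns such a count into
a bound of Cram\'er--Rao type. By \emph{Gaussian noise} we mean
i.i.d.\ $N(0,\sigma^2I)$ noise, with $\sigma>0$, independent of $x_1$.
Given $A=Dh(x^*)$ and a unit vector $e$, put
\[
\sigma_e:=\sigma\|(A^{-1})^{\top}e\|.
\]
This is the usual efficient standard deviation in the direction $e$
\cite{polyak}.

\begin{lemma}\label{information}
Let $h$ be $C^1$ near a zero $x^*$, with $A=Dh(x^*)$ Hurwitz. There is
a constant $C_A$, depending only on $A$, with the following property.
Suppose a schedule gives $x_n\to x^*$ a.s.\ under Gaussian noise. For
$N$ in an infinite set $\mathcal N$, let $S_N\subset\{1,\dots,N-1\}$
have at most $k_N$ elements, and suppose that
\[
\gamma:=\limsup_{N\in\mathcal N}\sum_{n<N,\ n\notin S_N}a(n)<1/C_A .
\]
Then every average satisfies, for every unit vector $e$ and $t>0$,
\[
\limsup_{N\in\mathcal N}\mathbb P\left[|e\cdot(\bar x_N-x^*)|\leq
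\frac{t\sigma_e}{\sqrt{k_N}}\right]\leq
\mathbb P\left[|Z|\leq\frac t{1-C_A\gamma}\right].
\]
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. Cutting off the nonlinear part of $h$ gives a
$C^1$ field $\tilde h$ that equals $h$ near $x^*$ and satisfies
$\|D\tilde h-A\|\leq\delta$ everywhere. Replace $h$ by $\tilde h$ from
a time $n_0$ onward. For large $n_0$ this changes the sample path with
probability at most $\delta$. We work with the modified iterates.

For $n\geq j\geq n_0$, put $A_j=D\tilde h(x_j)$ and
\[
\Pi_{j,n}=(I+a(n-1)A_{n-1})\cdots(I+a(j)A_j),\qquad\Pi_{n,n}=I.
\]
Use a Euclidean norm in which $A$ is strictly dissipative. For small
$\delta$ and large $n_0$ it gives
$\|\Pi_{j,n}\|\leq c\prod_{j\leq i<n}(1-\kappa a(i))$, where $c$ and
$\kappa>0$ depend only on $A$. The derivative of $\bar x_N$ with
respect to $M_{j+1}$ is
\[
w_j=\sum_{j<n\leq N}\pi_{N,n}\,a(j)\Pi_{j+1,n},\qquad n_0\leq j<N.
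\]
Hence $\|w_j\|\leq ca(j)$ and $\sum_j\|w_j\|\leq c/\kappa$. By
telescoping,
\[
\sum_jw_jA_j=\sum_{n_0<n\leq N}\pi_{N,n}(\Pi_{n_0,n}-I)
\longrightarrow-I,
\]
uniformly over all values of the noise. With $S=S_N\cap[n_0,N)$, these
three facts give
\[
\Big\|\sum_{j\in S}w_j+A^{-1}\Big\|\leq c(\delta+\gamma)+o(1).
\]
Let $g$ be the unit vector in the direction of $-(A^{-1})^\top e$.
Since $\|(A^{-1})^\top e\|\geq1/\|A\|$, a suitable $C_A$ satisfies
\[
\sigma\,e\cdot\sum_{j\in S}w_jg\geq\sigma_e\beta_N,\qquad
\beta_N=1-C_A(\delta+\gamma)-o(1).
\]
For small $\delta$ and large $N$ this is positive, so $S$ is not
empty.

The variable $Z=(\sigma\sqrt{|S|})^{-1}\sum_{j\in S}g\cdot M_{j+1}$ is
standard normal. Condition on $x_1$ and on the component of the noise
orthogonal to $Z$. Then $e\cdot\bar x_N$ is a function of $Z$ with
derivative at least $\sigma_e\beta_N/\sqrt{k_N}$. The event in the
lemma confines $Z$ to an interval of length at most $2t/\beta_N$. Its
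probability is therefore at most $\mathbb P[|Z|\leq t/\beta_N]$. Let
$N\to\infty$ and then $\delta\to0$.
\end{proof}

Call step $n$ \emph{large} if $a(n)\geq n^{-2}$, and let $k(N)$ be the
number of large steps before time $N$. The difficulty in bounding
$k(N)$ is that one well tuned small step can send a distant point
straight to the origin. We find an orbit that avoids every such step.

\begin{proposition}\label{count}
Let $p>1$, and let $h$ be continuous with
$K^{-1}\|x\|^p\leq\|h(x)\|\leq K\|x\|^p$ outside a bounded set.
Suppose a schedule keeps the noiseless iterates bounded for every
initial point. Then
\[
\liminf_N\frac{k(N)}{\log_pN}\leq1.
\]
If the schedule is nonincreasing, then
$\liminf_Nk(N)/\log_p\log N\leq1$.
\end{proposition}

\begin{proof}
We compare the logarithm of the norm with the scalar maps
\[
\varphi_n(u):=u\vee(pu+\log a(n)),
\]
whose corners lie at $\lambda_n=-\log a(n)/(p-1)$. Let
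$u=\log\|x\|\geq R$, with $R$ large, and let
$u'=\log\|x+a(n)h(x)\|$. The ratio $a(n)\|h(x)\|/\|x\|$ lies within a
factor $K$ of $e^{(p-1)(u-\lambda_n)}$. So, for a constant $D_0$ and
$b=\log(2K)$,
\begin{align}
u\geq\lambda_n+D_0&\quad\Longrightarrow\quad
|u'-\varphi_n(u)|\leq b,\label{above}\\
u\leq\lambda_n-D_0\log(n+1)&\quad\Longrightarrow\quad
|u'-\varphi_n(u)|\leq(n+1)^{-2}.\label{below}
\end{align}

Suppose the first claim fails. Then there are $q\in(1,p)$ and
$\delta>0$ such that $q^{k(n)}\geq cn^{1+\delta}$ for all $n$.
Consider the orbits $s_{n+1}=\varphi_n(s_n)$ with $s_1\geq S$. If $S$
is large, induction gives $s_n\geq Sq^{k(n)}$. Indeed, no step
decreases $s_n$, and at a large step
\[
ps_n+\log a(n)\geq ps_n-2\log n\geq qs_n .
\]
This also shows that every large step uses the branch of slope $p$.
Thus $s_1\mapsto s_n$ is increasing on $[S,\infty)$, with slope at
least $cn^{1+\delta}$. For any $D$, the set of $s_1\geq S$ such that
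$|s_n-\lambda_n|\leq D\log(n+1)$ for some $n$ has Lebesgue measure at
most
\[
\sum_n\frac{2D\log(n+1)}{cn^{1+\delta}}<\infty .
\]
Choose $s_1$ outside this set.

Put $r_n=b/(p-1)+1/n$ and $J_n=[s_n-r_n,s_n+r_n]$. With $S$ and $D$
large, each $J_n$ lies above $R$ and inside one of the two ranges
in~(\ref{above}) and~(\ref{below}). Moreover
\begin{equation}\label{cover}
pr_n-b\geq r_{n+1},\qquad r_n-(n+1)^{-2}\geq r_{n+1}.
\end{equation}
Let the initial point vary along a ray from the origin, and regard
$u_n=\log\|x_n\|$ as a function of it. Some compact segment $I_1$ is
mapped by $u_1$ onto $J_1$. Suppose $u_n$ maps a compact segment $I_n$
onto $J_n$. Then $u_{n+1}$ is continuous on $I_n$, and
by~(\ref{above})--(\ref{cover}) its range contains $J_{n+1}$. So it
maps some compact segment $I_{n+1}\subset I_n$ onto $J_{n+1}$. An
initial point in $\bigcap_nI_n$ has $u_n\geq s_n-r_1\to\infty$, a
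contradiction.

For the second claim, fix $q\in(1,p)$. Suppose $a(n)\geq ce^{-q^n}$
for all $n$. For large $S$, the bound $u_n\geq Sq^n$ then implies,
by~(\ref{above}), that $u_{n+1}\geq pu_n-q^n-c\geq Sq^{n+1}$. This
contradicts boundedness. Hence $a(n)<e^{-q^n}$ for infinitely many
$n$. For such an $n$, put $N=\lfloor e^{q^n/2}\rfloor$. By
monotonicity no step from $n$ to $N$ is large, so $k(N)<n$. Also
$\log_p\log N\sim n\log_pq$. Let $q\uparrow p$.
\end{proof}

For general $\psi$ we use two drifts on $\mathbb R^2=\mathbb C$:
\[
h_1(x):=-(1+\mathrm i)\,\ell(1\vee\|x\|)\,x,\qquad
h_2(x):=-x+\mathrm i\,\ell(1\vee\|x\|)\,x .
\]
Both are linear near the origin, which is globally asymptotically
stable and is regular for $\alpha\geq1$. With $W=\|x\|^2$ and Gaussian
noise, both satisfy \textbf{(A1)}--\textbf{(A4)}. If
$\ell(r+1)\leq K\ell(r)$, then $h_1$ also satisfies \textbf{(A5)}.

\begin{lemma}\label{spiral}
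Let $h=h_1$ and let the noise be Gaussian. If a schedule gives
$x_n\to0$ a.s., then the effective sample size is at most $\nu(n)$.
\end{lemma}

\begin{proof}
Call step $n$ \emph{strong} if $a(n)\geq1/(n\psi(n))$, and let
$\hat k(N)$ count the strong steps before $N$. We claim that
$\hat k(N)<6\nu(N)$ for infinitely many $N$. Suppose not, so that
$\hat k(n)\geq6\nu(n)-c$ for all $n$.

Put $u_n=\log\|x_n\|$ and $s_n=(u_n+n)/2$. For any $k_0$, the event
\[
\{s_2\geq T^{k_0}(0)\}\cap
\{\|a(n)M_{n+1}\|\leq e^n/5\text{ for all }n\geq2\}
\]
has positive probability. We work on this event. Suppose $s_n\geq n$,
so that $u_n\geq s_n\geq n$, and put $\tau=a(n)L(u_n)$. Since
$|1-(1+\mathrm i)\tau|\geq2^{-1/2}\vee\tau$, we get
\[
\|x_{n+1}\|\geq\left(\tfrac12\vee\tfrac{\tau}{\sqrt2}\right)\|x_n\|.
\]
In particular $s_{n+1}\geq s_n$. At a strong step,
$\tau\geq e^{\psi(u_n)}/\psi(u_n)\geq\sqrt2\,e^{\psi(u_n)/3}$, so
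$s_{n+1}\geq s_n+\psi(s_n)/6$. Six strong steps thus carry a value $s$
at least to $T(s)$. If $k_0$ is large, induction gives
\[
s_n\geq T^{k_0+\lfloor(\hat k(n)-\hat k(2))/6\rfloor}(0)
\geq T^{\nu(n)}(0)\geq n\qquad(n\geq2).
\]
This contradicts convergence and proves the claim.

For $N$ as in the claim, let $S_N$ consist of the steps before $N$
that are strong or have index at most $J\nu(N)$. Then
$|S_N|\leq(J+6)\nu(N)$. By~(\ref{harmonic}) the remaining steps sum to
at most $2/J$. Lemma~\ref{information} with $J\geq4C_A$
gives~(\ref{atmost}).
\end{proof}

\begin{lemma}\label{rotation}
Let $\psi(u)\geq c_0u$ for some $c_0\in(0,1]$, let $h=h_2$, and let
the noise be Gaussian. If a schedule gives $x_n\to0$ a.s., then the
effective sample size is at most $\nu(\log n)$.
\end{lemma}

\begin{proof}
Put $D=8/c_0$, and suppose that $k(n)\geq2\nu(D\log n)$ for all large
$n$. Let $u_n=\log\|x_n\|$ and $s_n=u_n-4\sum_{i\geq n}i^{-2}$. We
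work on the event, of positive probability, that $s_2\geq T^{k_0}(0)$
and $\|a(n)M_{n+1}\|\leq n^6$ for all $n\geq2$.

Suppose $u_n\geq D\log n$. Then $\psi(u_n)\geq8\log n$, and
\[
\|x_{n+1}\|\geq
\left(\big(|1-a(n)|\vee a(n)L(u_n)\big)-n^{-2}\right)\|x_n\|.
\]
At a large step this gives
$u_{n+1}\geq u_n+\psi(u_n)-3\log n$, and so
$s_{n+1}\geq s_n+\psi(s_n)/2$. At any other step it gives
$u_{n+1}\geq u_n-4n^{-2}$, and so $s_{n+1}\geq s_n$. If $k_0$ is
large, induction yields
\[
u_n\geq s_n\geq T^{k_0+\lfloor(k(n)-k(2))/2\rfloor}(0)\geq D\log n
\qquad(n\geq2),
\]
a contradiction. Hence $k(N)<2\nu(D\log N)\leq c\nu(\log N)$ for
infinitely many $N$. Apply Lemma~\ref{information}, with $S_N$
consisting of the large steps and the first $J$ steps, for a large
fixed $J$.
\end{proof}

\section{The optimal rates}

The two preceding sections combine into our main results. The first
holds for each individual drift of polynomial growth.

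\begin{theorem}\label{poly}
Let $p>1$, and let $h$ be locally Lipschitz with
\[
\|h(x)\|\leq K\|x\|^p,\qquad x\cdot h(x)\leq-K^{-1}\|x\|^{p+1}
\]
outside a bounded set. Suppose the o.d.e.\ has a globally
asymptotically stable equilibrium $x^*$, that $h$ is $C^1$ near $x^*$,
and that $A=Dh(x^*)$ is Hurwitz. Call a schedule admissible if
$x_n\to x^*$ a.s.\ for every initial point and every noise satisfying
\textbf{(A2)} with bounded $f$. Put $F(n)=\log_pn$.
\begin{enumerate}
\item There is a square summable admissible schedule for which
$\sqrt{F(n)}\,(x_n-x^*)$ is tight, for every such initial point and
noise.
\item For every admissible schedule there is an infinite set
$\mathcal N$ such that, under Gaussian noise, for every average, every
unit vector $e$ and every $t>0$,
\[
\limsup_{n\in\mathcal N}\mathbb P\left[|e\cdot(\bar x_n-x^*)|\leq
t\sigma_e/\sqrt{F(n)}\right]\leq\mathbb P[|Z|\leq t].
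\]
\item If $A$ is a multiple of the identity, in particular if $d=1$,
then the schedule in the first part can be chosen so that, under
Gaussian noise,
\[
\liminf_{n\to\infty}\mathbb P\left[|e\cdot(x_n-x^*)|\leq
t\sigma_e/\sqrt{F(n)}\right]\geq\mathbb P[|Z|\leq t].
\]
\end{enumerate}
Within the class of nonincreasing schedules, all three statements hold
with $F(n)=\log_p\log n$.
\end{theorem}

\begin{proof}
After enlarging $K$, assumptions \textbf{(A1)}--\textbf{(A5)} and the
bound $\ell(r+1)\leq K\ell(r)$ hold with $W=\|x\|^2$ and
$\psi=\psi_p$. Choose $\alpha$ so that $x^*$ is regular. If
$A=-\beta I$, take $\alpha=1/\beta$, so that $\sigma_e=\alpha\sigma$.

Use the ceiling $B(N)=Np^N$. Splice in rising blocks, or flat blocks
if a nonincreasing schedule is required. By Lemma~\ref{risinglemma} or
Lemma~\ref{flatlemma} the iterates are stable, so the schedule is
admissible. For rising blocks~(\ref{length}) gives $N'=O(Np^N)$. For
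flat blocks~(\ref{flat}) gives $\log N'=O(Np^N)$. In both cases
$F(N')\leq(1+o(1))N$, and~(\ref{compare}) gives
$\liminf m_n/F(n)\geq1$. The first and third parts follow from
Lemma~\ref{local}.

For the second part, note that $\|h(x)\|\geq K^{-1}\|x\|^p$ outside a
bounded set, and that admissibility covers zero noise.
Proposition~\ref{count} gives an infinite set $\mathcal N$ along which
$k(N)\leq(1+o(1))F(N)$. Let $S_N$ consist of the steps before $N$ that
are large or have index at most $\sqrt{F(N)}$.
Lemma~\ref{information} applies with $k_N=(1+o(1))F(N)$ and
$\gamma=0$.
\end{proof}

The next result locates the growth at which adaptation starts to
improve the rate.

\begin{theorem}\label{scale}
Let $\ell(r+1)\leq K\ell(r)$ for all $r\geq1$, and let $\alpha\geq1$.
\begin{enumerate}
\item There is a square summable schedule, depending only on $\psi$,
$K$ and $\alpha$, under which every problem satisfying
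\textbf{(A1)}--\textbf{(A5)} is stable and has effective sample size
at least $\nu(n)$.
\item For one such problem in the plane, with Gaussian noise and a
regular, globally asymptotically stable zero, every schedule that
gives a.s.\ convergence to the zero has effective sample size at most
$\nu(n)$.
\end{enumerate}
In particular, a square summable schedule that is stable and has
effective sample size at least $n$ on this whole class exists if and
only if $\psi$ is bounded, that is, $r\ell(r)=O(r\log r)$.
\end{theorem}

\begin{proof}
Splice in rising blocks, with the ceiling $B(N)=T^{cN}(0)$ from the
first part of Lemma~\ref{ceiling}. Lemma~\ref{risinglemma} gives
stability. Since $T(B(N)+1)\leq T^{cN+2}(0)$,
inequality~(\ref{length}) and subadditivity give
\[
\nu(N')\leq N+\lceil2/\eta\rceil(cN+2)=O(N).
\]
The first part now follows from~(\ref{compare}) and
Lemma~\ref{local}. The second is Lemma~\ref{spiral}. For the last
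assertion, recall that $\nu(n)\asymp n$ for bounded $\psi$ and
$\nu(n)=o(n)$ otherwise.
\end{proof}

We now drop \textbf{(A5)} and return to the setting of \cite{kamal}.
The drift and the noise may both grow as fast as desired, provided a
bound is known.

\begin{theorem}\label{general}
Let $\psi(u)\geq c_0u$ for some $c_0>0$, and let $\alpha\geq1$.
\begin{enumerate}
\item There is a nonincreasing square summable schedule, depending
only on $\psi$ and $\alpha$, under which every problem satisfying
\textbf{(A1)}--\textbf{(A4)} is stable and has effective sample size
at least $\nu(\log n)$.
\item For one such problem in the plane, with Gaussian noise and a
regular, globally asymptotically stable zero, every schedule that
gives a.s.\ convergence to the zero, monotone or not, has effective
sample size at most $\nu(\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Splice in flat blocks, with the ceiling $B(N)=T^{cN}(0)$ from the
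second part of Lemma~\ref{ceiling}. Lemma~\ref{flatlemma} gives
stability. By~(\ref{flat}), $\log N'\leq2N+2T(2B(N))$. Also
$\nu(T(2B(N)))\leq2cN+1$, so $\nu(\log N')=O(N)$.
Apply~(\ref{compare}) and Lemma~\ref{local}. The second part is
Lemma~\ref{rotation}.
\end{proof}

Infinitely many blocks are enough for stability, even if each one is
unlikely to be used. This has the following consequence.

\begin{theorem}\label{random}
Let $\psi$ and $\alpha$ be as in Theorem~\ref{general}. There is a
probability law on nonincreasing square summable schedules, depending
only on $\psi$ and $\alpha$, with the following property. If the
schedule is drawn from this law at the outset, so that it is
$\mathcal F_1$-measurable, then every problem satisfying
\textbf{(A1)}--\textbf{(A4)} is stable and has effective sample size
at least $n$. Here probabilities include the draw of the schedule.
\end{theorem}

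\begin{proof}
Start from the schedule of Theorem~\ref{general}. Independently for
each $j$, keep the block at $N_j$ with probability $1/j$, and
otherwise restore the steps $\alpha/n$. Define $m_n$ by the same
recursion as before. It equals $n$ on $[N_j,N_{j+1}]$ if block $j$ is
dropped, and it is unchanged there if the block is kept.

Condition on the schedule. Almost surely infinitely many blocks are
kept, so Lemma~\ref{flatlemma} gives stability. The proof of
Lemma~\ref{local} shows that, for a regular zero $x^*$, the variables
$Y_n=\sqrt{m_n}\,\|x_n-x^*\|\,\mathbb I\{x_k\to x^*\}$ are
conditionally tight. By dominated convergence they are tight. For
$N_j\leq n<N_{j+1}$,
\[
\mathbb P\left[\sqrt n\,\|x_n-x^*\|>t,\ x_k\to x^*\right]
\leq1/j+\mathbb P[Y_n>t],
\]
which proves the theorem.
\end{proof}

This gain does not extend to almost sure rates.
Lemma~\ref{rotation} and Remark~\ref{asremark} apply to almost every
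draw, so for $h_2$ we still have
$\limsup_n\sqrt{\nu(\log n)}\,\|x_n\|>0$ a.s. We close with two
examples.

\begin{example}
Stochastic gradient descent on $x^2/2+x^4/4$ is the recursion
\[
x_{n+1}=x_n-a(n)(x_n+x_n^3)+a(n)M_{n+1}.
\]
Take standard normal noise. The adaptive scheme of \cite{kamal}, with
nominal steps $1/n$, has errors of size $n^{-1/2}$. By
Theorem~\ref{poly}, the smallest error scale that an admissible
schedule can maintain is $(\log3/\log n)^{1/2}$. For a nonincreasing
admissible schedule it is $(\log3/\log\log n)^{1/2}$.
\end{example}

\begin{example}
The first example in \cite{kamal} is
\[
x_{n+1}=x_n-a(n)x_ne^{|x_n|}(1+\xi_{n+1}),
\]
with i.i.d.\ standard normal $\xi_n$. It satisfies
\textbf{(A1)}--\textbf{(A4)} with $W=x^2$ and $\ell(r)=e^r$. By
Theorem~\ref{general}, one predetermined nonincreasing schedule makes
it converge to $0$ a.s.\ from every initial point. Over all problems
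obeying this growth bound, the optimal effective sample size of a
schedule has order $\log^*n$, while adaptation gives $n$.
\end{example}

\end{document}
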